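\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\topic}[1]{\subsubsection*{#1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pdet}{\operatorname{pdet}}
\newcommand{\vip}{v_{\mathrm{IP}}}
\newcommand{\vh}{v_{\mathrm{H}}}
\newcommand{\eQ}{\epsilon_Q}
\newcommand{\eJ}{\epsilon_J}
\newcommand{\cC}{\mathcal{C}}

\title{On the solution selected by increasing precision in\\
underdetermined Monte Carlo least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Monte Carlo least-squares problem with more unknowns than measurements may have a whole manifold of exact solutions. We ask which of them is returned by the \textit{increasing precision} (IP) and \textit{hybrid} methods of Pfeiffer and Sato. We show that along a compact solution manifold the number of samples per iteration is an inverse temperature, the thermal noise being the second-order variance term that these methods were designed to remove. With constant precision and long steps the iterates never settle. With step sizes of order $k^{-\alpha}$, $\alpha<\frac12$, and $c\log k$ samples, IP performs simulated annealing. If $cH<1-2\alpha$, for an explicit critical depth $H$, almost every run that approaches the manifold concentrates on a global ground state; if $cH>1-2\alpha$, this fails. For isotropic noise the ground state is the solution whose Jacobian has the smallest Frobenius norm. The same theorem holds for the hybrid method, but with a different drift: when Jacobian samples are derivatives of residual samples, its memory adds gradient \textit{ascent} on the Monte Carlo variance, with coefficient $3/16$. In one example, averaged IP converges to the least noisy solution, the averaged hybrid to the noisiest one, and averaged SGD to a point that is not a solution.
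\end{abstract}

\section{Introduction}

In a \textit{Monte Carlo least-squares} (MCLS) problem one has to
\begin{equation}
\text{minimize } f(x)=\tfrac12\|Q(x)\|^2,\qquad Q:\mathbb{R}^n\to\mathbb{R}^m,
\end{equation}
given only unbiased samples $(\hat Q,\hat J)$ of the residual $Q(x)$ and of its Jacobian $J(x)$. Pfeiffer and Sato~\cite{ps} showed that the natural unbiased gradient estimator built from $N$ such samples has variance
\begin{equation}\label{eq:var}
\frac{\Sigma_A^2}{N}+\frac{\Sigma_B^2}{N(N-1)}.
\end{equation}
They proposed two ways of getting rid of the second term. \textit{Increasing precision} (IP) lets $N$ grow during the run. The \textit{hybrid} method takes one sample per iteration and pairs it with a moving average of the older ones. For strongly convex $f$ they proved that IP has a better error constant than stochastic gradient descent (SGD), and in their experiments the hybrid behaves asymptotically like IP.

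Many inverse problems are not strongly convex, however. If a medium with many parameters is fitted to a few measurements, the equation $Q(x)=0$ typically defines a manifold $M$. All of its points are equally good for $f$, and the first thing to know about a method is \textit{which of them it returns}. This work answers that question for SGD, IP and the hybrid.

The starting point is that, at a solution, $\Sigma_A^2$ has no component tangent to $M$, whereas $\Sigma_B^2$ generally has one. The first term of Equation~\ref{eq:var} then produces a drift along $M$ of order $1/N$, and the second a diffusion with variance of order $1/N^2$. Their ratio makes $N$ an inverse temperature. SGD therefore samples a distribution on $M$ (Section~\ref{sec:sgd}), while IP is a cooling schedule. Our main result, Theorem~\ref{thm:main}, finds the critical growth of $N$ below which IP selects a global ground state on $M$ (Section~\ref{sec:ip}). The same theorem covers the hybrid, which cools in the same way but may be driven in the opposite direction (Section~\ref{sec:hybrid}). Formal statements and proofs are collected in Section~\ref{sec:analysis}.

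\subsection{Related work}

\topic{SGD near a manifold of minimizers}
Blanc et al.~\cite{blanc} and Damian et al.~\cite{damian} showed that label noise pushes SGD toward flatter minimizers. Building on Katzenberger~\cite{katz}, Li, Wang and Arora~\cite{lwa} derived the limiting diffusion for general noise, over a bounded interval of rescaled time. We use their projection along the gradient flow, and our drift for IP is their normal regularization term. Mixing of such a diffusion is studied in~\cite{lwy}. The size of an ordinary mini-batch changes only its clock. Closest to our temperature effect is the work of Gu et al.~\cite{gu}, where local steps strengthen the drift without changing the diffusion. Convergence to the globally flattest solution is known for particular models whose limiting flow has no traps~\cite{lwa,gatmiry}. We allow traps, follow a single run for infinite time, and find the exact threshold for escaping from them.

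\topic{Simulated annealing}
Sharp logarithmic schedules are classical for Markov chains~\cite{hajek,catoni} and diffusions~\cite{hks,hs}, and our $H$ is the usual critical depth, written with the graphs of Freidlin and Wentzell~\cite{fw}. Our counting of transitions is in the spirit of Connors and Kumar~\cite{ck}. Gelfand and Mitter~\cite{gm} anneal stochastic approximation by injecting noise, and growing batches have been likened to annealing in~\cite{hu,smith}. In those works the energy is $f$ itself. This cannot single out a point of $M$, since the Gibbs measures of $f$ converge to a law spread over all of $M$~\cite{hwang}. Wang and Zhu~\cite{wz} determine which components of a singular set of minimizers are occupied by an annealed Langevin diffusion. Azizian et al.~\cite{aimm} apply large deviations to constant-step SGD, treating each connected set of critical points as one state. Our selection takes place inside one such set, and no noise is injected.

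\topic{Methods with memory}
Ordinary momentum leaves the small-step limiting diffusion unchanged~\cite{momentum}, and a general expansion of the effect of memory is given in~\cite{cs}. We handle the memory of the hybrid with correctors, a standard device~\cite{ky}. To our knowledge its drift has not been computed before; the analysis in~\cite{ps} assumes a constant, noiseless Jacobian, for which the drift vanishes.

\section{Preliminaries}

\subsection{Remarks on notation}
The noise of a sample is $\epsilon=(\eQ,\eJ)=(\hat Q-Q,\hat J-J)$, and $\epsilon'$ is an independent copy. By~\cite[Appendix~B]{ps}, the matrices in Equation~\ref{eq:var} are
\[
\Sigma_A^2=\Var[J^T\eQ+\eJ^TQ],\qquad \Sigma_B^2=\tfrac12\Var[\eJ^T\eQ'+{\eJ'}^T\eQ].
\]
We write $\Delta x_k=x_{k+1}-x_k$, and $E_k$, $\Var_k$ for moments conditional on everything before the samples of iteration $k$. The bounds implied by $O(\cdot)$ and $o(\cdot)$ are deterministic and uniform over the states considered. For a map $F$ and a symmetric matrix $X$, $\partial^2F[X]=\sum_{ij}X_{ij}\partial_i\partial_jF$, and $\partial J[u]$ is the derivative of $J$ in the direction $u$.

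\subsection{Assumptions}
The following three assumptions are in force throughout.

\begin{assumption}\label{ass:M}
$Q$ is $C^\infty$ and vanishes on a compact connected smooth manifold $M\subset\mathbb{R}^n$, without boundary and of positive dimension, with $\ker J(z)=T_zM$ for all $z\in M$.
\end{assumption}

\begin{assumption}\label{ass:noise}
Given the past, the samples of an iteration are i.i.d., with a law that depends only on the query point $x$. Near $M$ they are uniformly bounded, and their joint covariance is a smooth function of $x$.
\end{assumption}

\begin{assumption}\label{ass:D}
Let $\Pi(z)$ be the orthogonal projector onto $T_zM$. The matrix $D=\Pi\Sigma_B^2\Pi$ is positive definite on $T_zM$ for all $z\in M$.
\end{assumption}

We write $\nabla_M=\Pi\nabla$ for the gradient along $M$, and $S=J^TJ$ for the Hessian of $f$ on $M$.

\subsection{The methods}\label{sec:methods}
All methods iterate $x_{k+1}=x_k-a_kg_k$ for $k\ge k_0$, with $a_k=\eta k^{-\alpha}$, $\eta>0$ and $0<\alpha<1$. SGD and IP draw $N_k\ge2$ samples at $x_k$ and use
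\[
g_k=\frac1{N_k(N_k-1)}\sum_{i\ne j}\big(\hat J^{(i)}\big)^T\hat Q^{(j)}.
\]
The hybrid draws one sample and uses
\[
g_k=\frac{\bar J_k^T\hat Q_k+\hat J_k^T\bar Q_k}{2},\qquad
(\bar Q_{k+1},\bar J_{k+1})=(1-\zeta_k)(\bar Q_k,\bar J_k)+\zeta_k(\hat Q_k,\hat J_k),
\]
with forget rates $\zeta_k\le1$ and with the memory initialized by a sample at $x_{k_0}$. For the hybrid we \textit{define} $N_k=4/\zeta_k$.

We consider three schedules: \textit{constant} precision $N_k=N$, which is SGD; \textit{logarithmic} precision $N_k=c\log k$; and \textit{polynomial} precision $N_k=ck^q$. Here $c,q>0$, and we put $q=0$ in the first two cases. For IP, $N_k$ is rounded up. For the hybrid we consider only the last two schedules, with $\alpha\le\frac12$ and $q<\alpha/2$. As in~\cite{ps}, the \textit{averaged} version of a method returns the mean of its iterates, weighted by $N_k$ in the case of IP.

Since nothing is assumed far from $M$, our results concern the event
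\[
\cC=\{\dist(x_k,M)\to0\}.
\]
For runs that start in a fixed small neighborhood of $M$, its probability tends to one as $k_0\to\infty$, that is, as the first steps get shorter (Lemma~\ref{lem:conf}).

\subsection{The slow motion along \texorpdfstring{$M$}{M}}
Let $\Phi(x)$ be the limit of the flow $\dot x=-\nabla f(x)$ started at $x$. Near $M$ this is a $C^2$ map onto $M$~\cite{falconer,lwa}, with
\begin{equation}\label{eq:phi}
\partial\Phi\,\nabla f=0\ \text{ near }M,\qquad \Phi(z)=z\ \text{ and }\ \partial\Phi(z)=\Pi(z)\ \text{ for }z\in M.
\end{equation}
The drift of SGD and IP will be the smooth tangent vector field (see Appendix~\ref{app:drift})
\begin{equation}\label{eq:vip}
\vip=\tfrac12\partial^2\Phi[\Sigma_A^2],\qquad\text{which equals }-\tfrac14\sigma_Q^2\nabla_M\|J\|_F^2\ \text{ if }\Var[\hat Q(z)]=\sigma_Q^2(z)I.
\end{equation}
It acts in the \textit{slow time} $s_k=\sum_{j<k}h_j$, where $h_k=a_k^2/N_k$ for SGD and IP. For the hybrid we put $h_k=a_k^2$.

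\subsection{The behavior of SGD}\label{sec:sgd}
With constant precision and $\alpha<\frac12$, the iterates approach $M$ without converging. Their empirical distribution tends to a law $\pi_N$ with a positive density on $M$ (Theorem~\ref{thm:sgd}).

Call the noise \textit{isotropic} if, on $M$, $\eQ$ and $\eJ$ are uncorrelated, $\Var[\eQ]=\sigma_Q^2I$ and $E[\eJ^T\eJ]=\sigma_J^2I$, for constants $\sigma_Q,\sigma_J>0$. In this case
\begin{equation}\label{eq:gibbs}
\pi_N(dz)\ \propto\ \frac{e^{-(N-1)U(z)}}{\sqrt{\pdet S(z)}}\,d\mathrm{vol}(z),\qquad U=\frac{\|J\|_F^2}{2\sigma_J^2},
\end{equation}
where $\pdet$ is the product of the nonzero eigenvalues. This is a Gibbs law with inverse temperature $N-1$. Its energy is half the signal-to-noise ratio of the Jacobian estimator.

\section{Increasing precision as simulated annealing}\label{sec:ip}

Equation~\ref{eq:gibbs} suggests that the outcome of IP depends on how fast $N_k$ grows. Polynomial growth is a rapid quench (Theorem~\ref{thm:poly}). If $\alpha>\frac{1-q}2$, which is precisely the range used for averaged IP in~\cite{ps}, the total slow time is finite and the limit depends on the starting point. Otherwise the iterates follow the flow of $\vip$.

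Logarithmic growth is different. Informally, IP then resembles a diffusion on $M$ with drift $\vip$ and covariance $D/(c\log k)$. Leaving a trap of depth $H$ takes a slow time of about $k^{cH}$, while the slow time available is about $k^{1-2\alpha}$. Theorem~\ref{thm:main} confirms this comparison. Under a finiteness and uniqueness condition (Assumption~\ref{ass:K}), the pair $(\vip,D)$ determines a \textit{ground state} $K_1\subset M$ and a \textit{critical depth} $H\ge0$ such that:
\begin{itemize}
\item if $cH<1-2\alpha$, then almost surely on $\cC$ the iterates spend all but a vanishing fraction of the time near $K_1$;
\item if $cH>1-2\alpha$, then there are starting points from which, with probability close to one, they approach $M$ and never come near $K_1$.
\end{itemize}
The drift is not assumed to be a gradient, and $\hat Q$ and $\hat J$ may be correlated. The proof does not pass through a diffusion approximation, because the transitions that matter have polynomially small probabilities, which may be smaller than the error of such an approximation.

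\subsection{Example}\label{sec:ip-ex}
Suppose that the noise is isotropic and that $\|J\|_F^2$ has finitely many critical points on $M$, with a unique global minimizer $x^*$. Let $H_J$ be the least number such that every point $z$ of $M$ at which $\|J\|_F^2$ is critical can be joined to $x^*$, within $M$, by paths along which $\|J\|_F^2$ exceeds $\|J(z)\|_F^2+H_J$ by arbitrarily little. Here $\vip=-\frac12D\nabla_MU$, so Lemma~\ref{lem:depth} gives $K_1=\{x^*\}$ and $H=H_J/(2\sigma_J^2)$. Averaged IP thus converges almost surely on $\cC$ to the \textit{globally} flattest solution whenever
\[
c\,H_J<2\sigma_J^2(1-2\alpha),
\]
and the constant cannot be improved. The condition involves neither $\eta$ nor $\sigma_Q$.

\section{The hybrid approach}\label{sec:hybrid}

The hybrid diffuses along $M$ with the same matrix $D$ as IP, at inverse temperature $4/\zeta_k$. In this respect it does reproduce increasing precision. Its drift is different, because each sample is used twice: first to move the iterate, and later, from memory, to evaluate the gradient at the point to which it moved. Lemma~\ref{lem:red} shows that the drift is
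\begin{equation}\label{eq:vh}
\vh=\vip+\tfrac38\,\Pi\,E\Big[\big(\partial J[J^T\eQ]\big)^T\eQ+\eJ^TJJ^T\eQ\Big].
\end{equation}
The correction persists although $\zeta_k\to0$. With $\vh$ in place of $\vip$, the dichotomy of Section~\ref{sec:ip} holds unchanged.

For isotropic noise $\vh=\frac14\vip$, so the hybrid has the same ground state as IP. Monte Carlo samplers, however, are often \textit{pathwise}: $\hat Q(x)=\Lambda(x,Y)$ and $\hat J(x)=\partial_x\Lambda(x,Y)$, where $\Lambda$ is $C^1$ in $x$ and the law of $Y$ does not depend on $x$. Equation~\ref{eq:vh} then becomes
\begin{equation}\label{eq:path}
\vh=\vip+\tfrac3{16}\nabla_M\tr\Sigma_A^2 .
\end{equation}
In other words, the memory adds gradient ascent on the variance of the gradient estimator. For a single residual, with variance $\sigma_Q^2(z)>0$, we obtain
\begin{equation}\label{eq:m1}
\vip=-\frac{\sigma_Q^2}4\nabla_M\|J\|^2,\qquad
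\vh=\frac{\sigma_Q^2\|J\|^2}{16}\nabla_M\log\frac{\sigma_Q^6}{\|J\|^2}.
\end{equation}

\subsection{Example}\label{sec:hyb-ex}
Let $n\ge2$, let $u$ be a unit vector, let $Y$ be uniform on $\{-1,1\}^n$, and take the pathwise sampler
\[
\hat Q(x)=e^{\langle u,x\rangle}\big(\|x\|^2-1+\langle Y,x\rangle\big).
\]
Then $M$ is the unit sphere, on which the residual variance $e^{2\langle u,z\rangle}$ is smallest at $-u$ and largest at $u$. Appendix~\ref{app:ex} shows that $\vh=-\frac12\vip$ and that $H=0$ for both methods. For every $\alpha<\frac12$ and $c>0$, the following therefore hold almost surely on $\cC$.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Method & Schedule & Limit of the output\\
\hline
averaged SGD & $N_k=N$ & a point of the open unit ball, not a solution\\
averaged IP & $N_k=\lceil c\log k\rceil$ & $-u$, the least noisy solution\\
averaged hybrid & $\zeta_k=4/(c\log k)$ & $u$, the noisiest solution\\
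\hline
\end{tabular}
\end{center}
The two drifts also point in opposite directions in Problem~\#2 of~\cite{ps}, taken with one residual and no constraints (Appendix~\ref{app:ex}).

\section{Limitations and generalizations}
\begin{itemize}
\item We treat exact solutions, bounded noise and a compact manifold, without preconditioning. If $Q\neq0$ on a manifold of minimizers, $\Sigma_A^2$ generally has a tangent component, and the mechanism described here does not apply.
\item Annealing requires $\alpha<\frac12$, so the steps are longer than those recommended in~\cite{ps} for strongly convex problems. Forget rates of order $1/k$ are not covered.
\item Theorem~\ref{thm:main}(i) concerns time averages and makes no claim about the last iterate. The boundary case $cH=1-2\alpha$ is left open.
\item The results are asymptotic. The examples are computed analytically, and we report no numerical experiments.
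\end{itemize}

\section{Theoretical analysis}\label{sec:analysis}

The argument proceeds in three stages. Section~\ref{sec:red} reduces every method to a process on $M$ with known drift and variance. Section~\ref{sec:easy} deduces the results for constant and polynomial precision. Section~\ref{sec:log} proves a large deviation principle, turns it into transition estimates between finitely many states, and obtains both halves of the main theorem from one identity. Section~\ref{sec:depth} then evaluates $K_1$ and $H$ for gradient drifts. We write $v$ for $\vip$ or $\vh$, according to the method.

\subsection{Reduction to the solution manifold}\label{sec:red}

Fix a closed tube of radius $2r_0$ around $M$ in which $\Phi$ is $C^2$, the samples have norm at most $B$, and $f$, $\|\nabla f\|^2$ and $\dist(\cdot,M)^2$ are within constant factors of one another. A state is \textit{admissible} if $\dist(x_k,M)\le r_0$ and, for the hybrid, $\|(\bar Q_k,\bar J_k)\|\le B+1$. A step from an admissible state preserves the bound on the memory. Since $\sum\zeta_k=\infty$, all late states are admissible on $\cC$.

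For SGD and IP put $y_k=x_k$. For the hybrid, with $Q$ and $J$ evaluated at $x_k$, put
\[
\omega_k=(\omega_Q,\omega_J)=(\bar Q_k-Q,\ \bar J_k-J),\qquad b_k=J^T\omega_Q+\omega_J^TQ,\qquad y_k=x_k-\frac{\kappa_k}2b_k,
\]
where $\kappa_k=a_k/\zeta_k$. Our restrictions on the hybrid give $a_k=o(\zeta_k^2)$, that is, $\kappa_k=o(\sqrt{a_k})$. Define also the bilinear map
\[
\Gamma_x(u,\omega)=(\partial J[u])^T\omega_Q+\omega_J^TJu .
\]
We drop the index $k$ when no confusion can arise.

\begin{lemma}\label{lem:inc}
From an admissible state, the hybrid satisfies $\omega_{k+1}=(1-\zeta)\omega+\zeta\epsilon+O(a)$ and
\begin{align}
\Delta y={}&-a\Big[\nabla f(x)+J^T\eQ+\eJ^TQ+\tfrac12(\omega_J^T\eQ+\eJ^T\omega_Q)\Big]\nonumber\\
&+\frac\kappa2\big(J^T\Delta Q+\Delta J^TQ\big)+\frac{\kappa a}2\Gamma_x(g,\omega_{k+1})+O(\kappa a^2).\label{eq:dy}
\end{align}
\end{lemma}
\begin{proof}
By definition, $\omega_{k+1}=(1-\zeta)\omega+\zeta\epsilon-(\Delta Q,\Delta J)$, where $\Delta Q=-aJg+O(a^2)$ and $\Delta J=-a\,\partial J[g]+O(a^2)$. With $\ell=J^T\eQ+\eJ^TQ$, expanding the products gives
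\begin{align}
g&=\nabla f(x)+\tfrac12b+\tfrac12\ell+\tfrac12(\omega_J^T\eQ+\eJ^T\omega_Q),\label{eq:g}\\
\Delta b&=-\zeta b+\zeta\ell-(J^T\Delta Q+\Delta J^TQ)-a\Gamma_x(g,\omega_{k+1})+O(a^2).\nonumber
\end{align}
Substitute these in $\Delta y=-ag-\frac\kappa2\Delta b-\frac{\Delta\kappa}2b_{k+1}$. The terms in $b$ cancel, and $\Delta\kappa=O(\kappa/k)=O(\kappa a^2)$ because $\alpha\le\frac12$.
\end{proof}

Let $d_k=k^{-\delta}$, where $q<2\delta<\alpha+q$ for SGD and IP, and $q<\delta<\alpha/2$ for the hybrid. Thus $d_k^2=o(1/N_k)$ in the first case, while $\kappa_k=o(d_k)$ and $d_k=o(\zeta_k)$ in the second. An admissible state is \textit{close} if $\dist(y_k,M)\le d_k$.

\begin{lemma}\label{lem:conf}
(a) Almost surely on $\cC$, all but finitely many states are close.
(b) If $x_{k_0}\in M$, the probability that all states are close tends to one as $k_0\to\infty$.
(c) $P[\cC]\to1$ as $k_0\to\infty$, uniformly for $x_{k_0}$ in some neighborhood of $M$.
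\end{lemma}
\begin{proof}
From an admissible state, $\Delta y=-a(\nabla f(y)+\mathcal E+r)$, where $E_k\mathcal E=0$ and $r$ is predictable. For SGD and IP, $r=0$ and $E_k\|\mathcal E\|^{2p}=O(N_k^{-p})$ for every $p$, by Hoeffding's inequality for bounded U-statistics. For the hybrid, $\mathcal E=O(1)$ and $r=O(\kappa)$ by Lemma~\ref{lem:inc}. Put $\varrho_k=k^{-\alpha-q}$ in the first case and $\varrho_k=k^{-\alpha}$ in the second.

Let $X_k=f(y_k)$. For large $k$, Taylor's formula gives constants $\gamma,C>0$ with
\[
X_{k+1}\le(1-\gamma a)X_k+\mu+aR,\qquad \mu=-a\langle\nabla f(y),\mathcal E\rangle,\quad R=C(a\|\mathcal E\|^2+\|r\|^2).
\]
Here $E_k\mu=0$, $\mu^2=O(aX_kR)$ and $E_kR^p=O(\varrho_k^p)$. For an integer $p\ge2$, apply
\[
(A+Z)^p\le A^p+pA^{p-1}Z+C_p(A^{p-2}Z^2+|Z|^p)
\]
with $A=(1-\gamma a)X_k$ and $Z=\mu+aR$. Apart from $A^p$ and the centered term $pA^{p-1}\mu$, every term is $O(aX_k^{p-i}R^i)$ for some $i\in[1,p]$. By Young's inequality,
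\begin{equation}\label{eq:mom}
E_kX_{k+1}^p\le(1-\gamma a_k/2)X_k^p+C_p'a_k\varrho_k^p .
\end{equation}

Start from an admissible state at a large index $k_1$, and let $\tau_0$ be the first inadmissible index after it. Since $\varrho_{k+1}/\varrho_k=1-o(a_k)$, induction gives
\[
E[X_k^p;\,k\le\tau_0]\le\max\{C_p'',\,(X_{k_1}/\varrho_{k_1})^p\}\,\varrho_k^p .
\]
For large $p$ the series $\sum(\varrho_k/d_k^2)^p$ converges. Markov's inequality and the Borel--Cantelli lemma show that the states are eventually close on $\{\tau_0=\infty\}$, and a union over $k_1$ proves (a). If $x_{k_0}\in M$, then $X_{k_0}=O(\varrho_{k_0})$, and the tail of the same series proves (b).

Finally, $X_{\tau_0}\ge\gamma'$ for some constant $\gamma'>0$. If $X_{k_0}\le\gamma'/2$, Equation~\ref{eq:mom} and optional stopping give $P[\tau_0<\infty]\le2^{-p}+o(1)$ for every large $p$. This proves (c).
\end{proof}

\begin{lemma}\label{lem:ip}
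Let $z_k=\Phi(x_k)$. From a close state, SGD and IP satisfy
\[
E_k\Delta z_k=h_k\Big(\vip+\frac{\partial^2\Phi[\Sigma_B^2]}{2(N_k-1)}+o(1)\Big),\qquad
\Var_k[\Delta z_k]=\frac{h_k}{N_k-1}\big(D+o(1)\big),
\]
with the coefficients evaluated at $z_k$.
\end{lemma}
\begin{proof}
By Equation~\ref{eq:phi},
\[
\Delta z=-a\,\partial\Phi(x)\mathcal E+\tfrac12a^2\partial^2\Phi(z)[gg^T]+o(a^2\|g\|^2).
\]
Since $\|\nabla f(x)\|^2=O(d^2)=o(1/N)$, the mean follows from Equation~\ref{eq:var}. The last two terms have second moment $O(a^4/N^2)=o(h/N)$, so only the first matters for the variance. Both $\partial\Phi J^T$ and $Q$ vanish on $M$, hence are $O(d)$ at $x$. Therefore $\partial\Phi\,\Sigma_A^2\,\partial\Phi^T=O(d^2)=o(1/N)$ at $x$, and only the $\Sigma_B^2$ term of Equation~\ref{eq:var} remains.
\end{proof}

Given a close state at a large index $k_1$, we define the \textit{reduced process} as follows. Put $z_k=\Phi(y_k)$ up to and including the first index $\tau$ at which the state is not close. From then on, put
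\begin{equation}\label{eq:euler}
z_{k+1}=\Phi\big(z_k+h_kv(z_k)+(h_k/N_k)^{1/2}D(z_k)^{1/2}\chi_k\big),
\end{equation}
where the $\chi_k$ are vectors of independent random signs. In both phases $\Delta z_k=O(a_k)$, and on $\{\tau=\infty\}$ we have $x_k-z_k=O(d_k)$. By Lemma~\ref{lem:conf}(a) and a union over $k_1$, it suffices to prove our almost sure statements for the reduced process.

Call a random sequence $(u_j)$ \textit{negligible} if, for all $T,\varepsilon,L>0$ and all large $k$, uniformly in the past,
\[
P_k\Big[\max_{k'\ge k,\ s_{k'}-s_k\le T}\Big\|\sum_{k\le j<k'}u_j\Big\|>\varepsilon\Big]\le k^{-L}.
\]
Sequences that are $o(h_j)$ are negligible, and so are finite sums of negligible sequences.

\begin{lemma}\label{lem:red}
For IP and the hybrid, with logarithmic or polynomial precision, the sequences
\[
E_k\Delta z_k-h_kv(z_k)\qquad\text{and}\qquad N_k\Var_k[\Delta z_k]-h_kD(z_k)
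\]
are negligible.
\end{lemma}
\begin{proof}
For the steps of Equation~\ref{eq:euler} both are $o(h_k)$ by Taylor's formula, and for the steps of IP by Lemma~\ref{lem:ip}. It remains to treat the hybrid. All terms below are understood to be set to zero for $k\ge\tau$.

\textit{Averaging the memory.} Let $\Theta_z(\omega)$ be a quadratic form in $\omega$ whose coefficients are Lipschitz in $z\in M$, and let $\bar\Theta(z)=E[\Theta_z(\epsilon)]$ for a sample at $z$. We claim that
\begin{equation}\label{eq:avg}
a_k^2\Big(\frac{\Theta_{z_k}(\omega_k)}{\zeta_k}-\frac{\bar\Theta(z_k)}2\Big)\quad\text{is negligible.}
\end{equation}
Put $\theta_k=\Theta_{z_k}(\omega_k)$. By Lemma~\ref{lem:inc} and $a=o(\zeta^2)$, we have $\theta=O(1)$, $\Delta\theta=O(\zeta)$ and
\[
E_k\Delta\theta=-\zeta(2-\zeta)\theta+\zeta^2\big(\bar\Theta(z)+o(1)\big).
\]
The sequence in Equation~\ref{eq:avg} thus equals $-\lambda_kE_k\Delta\theta_k+o(a_k^2)$, where $\lambda_k=\kappa_k^2/(2-\zeta_k)$ is eventually decreasing. Summation by parts shows that the partial sums of $\lambda_j\Delta\theta_j$ from index $k$ are $O(\lambda_k)$. The martingale differences $\lambda_j(\Delta\theta_j-E_j\Delta\theta_j)$ are $O(a_j\kappa_j)$, and the squares of these bounds add up to $O(\kappa_k^2)$ over a bounded slow time. Azuma's inequality proves the claim.

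Taking $\Theta=\|\omega\|^2$ and using $2\|\omega\|\le\sqrt\zeta\,(1+\|\omega\|^2/\zeta)$, we see also that every sequence of order $a_k^2\|\omega_k\|$ is negligible.

\textit{The variance.} As $\partial\Phi(y)J(x)^T$, $Q(x)$ and $\kappa$ are $O(d)$, Equation~\ref{eq:dy} gives
\[
\Delta z=-\frac a2\Pi(\omega_J^T\eQ+\eJ^T\omega_Q)+O(ad).
\]
With $N=4/\zeta$ and $d=o(\zeta)$, it follows that $N\Var_k[\Delta z]=a^2\Theta_z(\omega)/\zeta+o(a^2)$, where $\Theta_z(\omega)=\Var[\Pi(\omega_J^T\eQ+\eJ^T\omega_Q)]$. For this form $\bar\Theta=2D$, so Equation~\ref{eq:avg} gives the second assertion.

\textit{The mean.} We have $\Delta z=\partial\Phi(y)\Delta y+\frac12\partial^2\Phi(z)[\Delta y\Delta y^T]+o(a^2)$. Since $\Delta y=-a\big(J^T\eQ+O(\|\omega\|)+o(1)\big)$, the quadratic term has conditional mean $a^2\big(\vip+O(\|\omega\|)+o(1)\big)$.

For the linear term, apply $\partial\Phi(y)$ to Equation~\ref{eq:dy}. The noise terms in the bracket are centered. Moreover,
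\[
a\,\partial\Phi(y)\nabla f(x)=a\big(\partial\Phi(y)-\partial\Phi(x)\big)\nabla f(x)
\qquad\text{and}\qquad \kappa\,\partial\Phi(y)\big(J^T\Delta Q+\Delta J^TQ\big)
\]
are both $O(a\kappa d)=O(a^2d/\zeta)=o(a^2)$. Only the term in $\Gamma$ is left. By Equation~\ref{eq:g}, $E_kg=\frac12J^T\omega_Q+O(d)$ and $g=\frac12J^T\eQ+O(\|\omega\|+d)$. With the quadratic form $\Psi_z(\omega)=\Pi\,\Gamma_z(J^T\omega_Q,\omega)$, bilinearity gives
\begin{align*}
\partial\Phi(y)E_k\Gamma_x(g,\omega_{k+1})
&=\partial\Phi(y)\big[(1-\zeta)\Gamma_x(E_kg,\omega)+\zeta E_k\Gamma_x(g,\epsilon)\big]+O(a)\\
&=\tfrac12\Psi_z(\omega)+\tfrac\zeta2\bar\Psi(z)+O(\zeta\|\omega\|+d).
\end{align*}
Multiplying by $\kappa a/2=a^2/(2\zeta)$, we arrive at
\[
E_k\Delta z=a^2\Big(\vip(z)+\frac{\Psi_z(\omega)}{4\zeta}+\frac{\bar\Psi(z)}4+O(\|\omega\|)+o(1)\Big).
\]
By Equation~\ref{eq:avg}, this differs from $a^2(\vip+\frac38\bar\Psi)=a^2\vh$ by a negligible sequence.
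\end{proof}

\subsection{Constant and polynomial precision}\label{sec:easy}

For $\phi\in C^\infty(M)$, let
\[
\mathcal L_N\phi=\langle\vip,\nabla_M\phi\rangle+\frac1{2(N-1)}\partial^2(\phi\circ\Phi)[\Sigma_B^2].
\]
This operator has smooth coefficients (Appendix~\ref{app:drift}) and is elliptic by Assumption~\ref{ass:D}. As $M$ is compact and connected, exactly one probability measure $\pi_N$ satisfies $\int\mathcal L_N\phi\,d\pi_N=0$ for all $\phi$, and it has a smooth positive density.

\begin{theorem}\label{thm:sgd}
For SGD with $\alpha<\frac12$, almost surely on $\cC$, $\frac1k\sum_{j\le k}\delta_{x_j}\to\pi_N$ weakly.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ip}, $E_j\Delta\phi(z_j)=h_j(\mathcal L_N\phi(z_j)+o(1))$ for $j<\tau$. Summation by parts gives $\sum_{j\le k}h_j^{-1}\Delta\phi(z_j)=O(1/h_k)=o(k)$. The martingale differences $h_j^{-1}(\Delta\phi-E_j\Delta\phi)$ are $O(j^\alpha)$ and $\sum j^{2\alpha-2}<\infty$, so their partial sums are $o(k)$ almost surely. Hence $\frac1k\sum_{j\le k}\mathcal L_N\phi(z_j)\to0$ on $\{\tau=\infty\}$. Letting $\phi$ range over a countable $C^2$-dense set, we find that $\pi_N$ is the only limit point of the empirical measures.
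\end{proof}

\begin{theorem}\label{thm:poly}
Assume polynomial precision.

(i) For IP with $2\alpha+q>1$, $x_k$ converges almost surely on $\cC$. If $x_{k_0}\in M$, then $\sup_k\|x_k-x_{k_0}\|\to0$ in probability as $k_0\to\infty$.

(ii) For IP with $2\alpha+q\le1$, and for the hybrid, let $F^s$ be the flow of $v$. Almost surely on $\cC$, for every $T$,
\[
\max_{k'\ge k,\ s_{k'}-s_k\le T}\big\|x_{k'}-F^{s_{k'}-s_k}(\Phi(x_k))\big\|\to0 .
\]
\end{theorem}
\begin{proof}
In (i), the conditional mean and variance of $\Delta z_k$ are $O(h_k)$, and $\sum h_k<\infty$. The claims follow from martingale convergence, Doob's inequality and Lemma~\ref{lem:conf}(b).

In (ii), consider the martingale part of $z$ over a slow time $T$ from index $k$. Its increments are $O(a_k)$. By Lemma~\ref{lem:red}, its predictable variance is $O(1/N_k)$ outside an event of probability $k^{-2}$. Both bounds are negative powers of $k$, so by Freedman's inequality and the Borel--Cantelli lemma its maximum tends to zero almost surely. The same holds for the error in the drift, by Lemma~\ref{lem:red}. Gronwall's inequality completes the proof.
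\end{proof}

\subsection{Logarithmic precision}\label{sec:log}

In this section the method is IP or the hybrid, the precision is logarithmic, and $\alpha<\frac12$. The \textit{action} of an absolutely continuous path $\varphi:[0,T]\to M$ is
\[
I(\varphi)=\frac12\int_0^T\|\dot\varphi-v(\varphi)\|^2_{D(\varphi)^{-1}}\,ds,
\]
where $D$ is inverted on the tangent space. All other paths have infinite action.

\begin{lemma}\label{lem:ldp}
Let $Z^k:[0,T]\to\mathbb{R}^n$ interpolate the points $Z^k(s_j-s_k)=z_j$ linearly. Let $k\to\infty$ along any sequence of indices and pasts for which $z_k\to z$. Then the conditional laws of $Z^k$ satisfy the large deviation principle in the uniform topology, with speed $c\log k$ and with good rate function $I$, restricted to the paths that start at $z$.
\end{lemma}
\begin{proof}
We use exponential martingales, as in~\cite{lp}. By Lemma~\ref{lem:red} there are $\varepsilon_k\to0$ such that the partial sums of its two sequences stay below $\varepsilon_k$ over the slow time $T+1$, outside an event whose probability decays faster than every power of $k$. These sums are predictable, so we may switch to Equation~\ref{eq:euler} just before the bound would be violated. This does not affect the large deviation principle, and the sums are now $o(1)$ on every sample path. Only $o(k)$ steps are involved, so we may also replace each $N_j$ by $N=c\log k$.

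Extend $v$ and $D$ off $M$ by composing with $\Phi$, and let $\mathcal H(z,\xi)=\langle\xi,v\rangle+\frac12\xi^TD\xi$. For a step function $\xi:[0,T]\to\mathbb{R}^n$, put $\xi_j=\xi(s_j-s_k)$ and $u_j=N\langle\xi_j,\Delta z_j\rangle$. Since $u_j=O(Na_k)=o(1)$,
\[
\log E_je^{u_j}=E_ju_j+\tfrac12(1+o(1))\Var_j[u_j].
\]
The mean-one martingale $\mathcal Z=\prod_je^{u_j}/E_je^{u_j}$ therefore satisfies, uniformly in the slow time $s$,
\begin{equation}\label{eq:Z}
\frac1N\log\mathcal Z(s)=\int_0^s\langle\xi,dZ^k\rangle-\int_0^s\mathcal H(Z^k,\xi)+o(1).
\end{equation}

\textit{Tightness.} On an interval of length $\beta<1$, take $\xi$ equal to $\pm\beta^{-1/2}$ times a coordinate vector, and take $\xi=0$ elsewhere. By Doob's inequality, that coordinate moves by more than $\varepsilon$ during the interval with probability at most $2\exp(-N(\varepsilon\beta^{-1/2}-C-o(1)))$, where $C$ does not depend on $\beta$. Letting $\beta\to0$ gives exponential tightness.

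\textit{Upper bound.} Since $E\mathcal Z(T)=1$, Equation~\ref{eq:Z} gives, for every continuous $\varphi$ in $M$,
\[
\lim_{\varepsilon\to0}\limsup_k\frac1N\log P_k[\|Z^k-\varphi\|_\infty<\varepsilon]\le-\Big(\int\langle\xi,d\varphi\rangle-\int\mathcal H(\varphi,\xi)\Big).
\]
The supremum of the parenthesis over $\xi$ is $I(\varphi)$, by the Riesz representation theorem. For paths that leave $M$ or do not start at $z$, the probability is eventually zero.

\textit{Lower bound.} Under the measure with density $\mathcal Z(T)$, the conditional mean of $\Delta z_j$ is
\[
E_j\Delta z_j+N\Var_j[\Delta z_j]\xi_j+o(N\tr\Var_j[\Delta z_j]),
\]
and the conditional variances add up to $O(1/N)$. By the inequalities of Doob and Gronwall, $Z^k$ converges in probability, under this measure, to the solution $\varphi^\xi$ of $\dot\varphi=v(\varphi)+D(\varphi)\xi$ with $\varphi(0)=z$. At $\varphi^\xi$ the integrals in Equation~\ref{eq:Z} equal $I(\varphi^\xi)$. Every neighborhood of $\varphi^\xi$ thus has original probability at least $\exp(-N(I(\varphi^\xi)+o(1)))$. For a general $\varphi$ of finite action, approximate $D(\varphi)^{-1}(\dot\varphi-v(\varphi))$ in $L^2$ by step functions $\xi$. Then $\varphi^\xi\to\varphi$ and $I(\varphi^\xi)\to I(\varphi)$.

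Matching local bounds and exponential tightness imply the large deviation principle~\cite[Theorem~4.1.11 and Lemma~1.2.18]{dz}.
\end{proof}

Since the lemma holds along every sequence and $M$ is compact, the bounds that we draw from it are uniform in the starting point and in the past.

Let $V(z,z')$ be the infimum of the action over paths of any duration from $z$ to $z'$. It satisfies the triangle inequality, and it is Lipschitz, as one sees by using unit-speed geodesics. Call $z$ and $z'$ equivalent if $V(z,z')=V(z',z)=0$. The equivalence classes are compact. The forward limit set of an orbit of $v$ lies in a single class, because the orbit passes repeatedly near each of its points.

Suppose that only finitely many classes $K_1,\dots,K_l$ contain such limit sets, and let $V_{ij}$ be the value of $V$ on $K_i\times K_j$. A \textit{forest with roots} $\mathcal R\subset\{1,\dots,l\}$ is a directed graph without cycles that has one edge leaving each $i\notin\mathcal R$ and none leaving $\mathcal R$. Its cost is the sum of $V_{ij}$ over its edges $i\to j$. Let $W(\mathcal R)$ be the least cost of such a forest.

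\begin{assumption}\label{ass:K}
There are finitely many classes $K_i$, and they can be numbered so that $W(1)<W(j)$ for all $j\ne1$.
\end{assumption}

The ground state is $K_1$, and the critical depth is
\[
H=\max_{j\ne1}\,[W(1)-W(1,j)],
\]
with $H=0$ if $l=1$. Deleting the edge that leaves $j$ shows that $H\ge0$.

Note that $V(K_1,z)>0$ for $z\notin K_1$. Indeed, suppose that $V(K_1,z)=0$, and let the orbit of $z$ accumulate in $K_j$, so that $V(z,K_j)=V_{1j}=0$. If $j\ne1$, take an optimal tree rooted at $1$ and replace the edge leaving $j$ by $1\to j$. This gives $W(j)\le W(1)$, which is excluded. Hence $j=1$ and $z\in K_1$. Lemma~\ref{lem:ldp} now yields the following stability property.
\begin{itemize}
\item[(S)] For every neighborhood $O$ of $K_1$ there are $\rho',\gamma>0$ such that, from within $\rho'$ of $K_1$ at a large index $k$, the process leaves $O$ during any fixed slow time with probability at most $k^{-\gamma}$.
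\end{itemize}

Let $G_i$ be the $\rho$-neighborhood of $K_i$, with $\rho$ so small that the closures are disjoint. Given $T$, define deterministic \textit{checkpoints}: the first is the starting index, and each of the others is the first index at least a slow time $T$ after the preceding one. A checkpoint $k$ with $z_k\in G_i$ is a \textit{visit with label} $i$.

\begin{lemma}\label{lem:trans}
For all $\varepsilon,L>0$ and all small $\rho$, there are $T$ and $R$ such that, at every large checkpoint $k$ and given any past:

(a) the probability that none of the next $R$ checkpoints is a visit is at most $k^{-L}$;

(b) if $k$ is a visit with label $i$, the next visit has label $j\ne i$ with probability between $k^{-cV_{ij}-\varepsilon}$ and $k^{-cV_{ij}+\varepsilon}$.
\end{lemma}
\begin{proof}
We may assume that $L>c\max V$. Take $\rho$ so small that $c|V-V_{ij}|<\varepsilon/4$ on $\bar G_i\times\bar G_j$. Fix a point of a limit set in each $K_j$. By compactness, there is a $T$ such that every point of $\bar G_i$ can be joined to this point in time at most $T$, with $cI\le cV_{ij}+\varepsilon/2$. The path can then follow the flow inside $K_j$ at no cost. The lower bound of Lemma~\ref{lem:ldp}, applied to a tube around it, gives the lower bound in (b).

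By compactness again, there is an $R_0$ such that every orbit of $v$ is at distance less than $\rho/2$ from $\bigcup K_i$ at one of the times $T,2T,\dots,R_0T$. The paths that fail to do so form a closed set containing no orbit, so their action is bounded below by a positive constant. Hence $R_0$ consecutive checkpoints contain no visit with probability at most $k^{-\gamma}$, for some $\gamma>0$. Repeating this bound proves (a), and shows that there are almost surely infinitely many visits.

If the next visit has label $j$, then either the event in (a) occurs or the process reaches $\bar G_j$ within the slow time $RT+1$. The latter requires $cI\ge cV_{ij}-\varepsilon/4$, which gives the upper bound in (b).
\end{proof}

\begin{theorem}\label{thm:main}
Consider IP or the hybrid with logarithmic precision and $0<\alpha<\frac12$, under Assumptions \ref{ass:M}--\ref{ass:K}.

(i) If $cH<1-2\alpha$, then almost surely on $\cC$,
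\[
\frac1k\sum_{j\le k}\dist(x_j,K_1)\to0 .
\]
In particular, if $K_1=\{x^*\}$, the averaged method converges to $x^*$ almost surely on $\cC$.

(ii) If $cH>1-2\alpha$, there are a class $K_j$ and a neighborhood of $K_1$ with the following property. For runs started in $K_j$, the probability that $\cC$ occurs and no iterate enters that neighborhood tends to one as $k_0\to\infty$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:trans} with $L=1$ and a small $\varepsilon$. Below, the constants in $O(\varepsilon)$ depend only on $l$. A block of indices $[k,2k)$ contains $n_k=k^{1-2\alpha+o(1)}$ checkpoints.

\textit{A balance identity.} Let $\nu_i$ be the expected number of visits with label $i$ in the block. For $i'\ne i$, let $\nu_ir_{ii'}$ be the expected number of these that are followed by a visit with label $i'$. If $\nu_i=0$, put $r_{ii'}=k^{-cV_{ii'}}$. Lemma~\ref{lem:trans} gives $r_{ii'}=k^{-cV_{ii'}+O(\varepsilon)}$.

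Let $\mathcal G\psi(i)=\sum_{i'\ne i}r_{ii'}(\psi(i')-\psi(i))$. The labels need not form a Markov chain, but for every function $\psi$ telescoping gives
\begin{equation}\label{eq:tel}
\sum_i\nu_i\,\mathcal G\psi(i)=E[\psi(i_{\rm out})-\psi(i_{\rm in})].
\end{equation}
Here $i_{\rm in}$ is the label of the first counted visit and $i_{\rm out}$ is the label that follows the last one. Both terms are taken to be zero if no visit is counted.

Give each forest the weight $\prod r_{ii'}$, the product being over its edges, and let $w(\mathcal R)$ be the total weight of the forests with roots $\mathcal R$. Then $w(\mathcal R)=k^{-cW(\mathcal R)+O(\varepsilon)}$. Fix $j\ne1$, and let $\psi(i)$ be the probability that the auxiliary Markov chain with generator $\mathcal G$, started at $i$, hits $1$ before $j$. By~\cite[Chapter~6, Lemma~3.3]{fw}, $\psi(i)$ is the fraction of $w(1,j)$ contributed by the forests in which $i$ belongs to the tree of $1$.

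We have $\mathcal G\psi=0$ outside $\{1,j\}$. Adding the edge $j\to i$ to the forests just described, for all $i$, produces each tree rooted at $1$ exactly once. Hence $\mathcal G\psi(j)=w(1)/w(1,j)$ and, symmetrically, $\mathcal G\psi(1)=-w(j)/w(1,j)$. Equation~\ref{eq:tel} becomes
\begin{equation}\label{eq:bal}
\frac{\nu_jw(1)-\nu_1w(j)}{w(1,j)}=E[\psi(i_{\rm out})-\psi(i_{\rm in})].
\end{equation}

\textit{Proof of (i).} Fix a neighborhood $O$ of $K_1$, and take $\rho$ smaller than the radius $\rho'$ in (S). The right side of Equation~\ref{eq:bal} is at most $1$, so for every $j\ne1$
\[
\nu_j\le n_k\,k^{-c(W(j)-W(1))+O(\varepsilon)}+k^{cH+O(\varepsilon)}.
\]
As $cH<1-2\alpha$, for small $\varepsilon$ this is at most $n_kk^{-\gamma}$, with $\gamma>0$.

Call the stretch between two consecutive checkpoints \textit{bad} if the process is outside $O$ at some index in it. Apart from $O(R)$ stretches at the ends of the block, a bad stretch requires one of three things among the last $R$ checkpoints up to its beginning:
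\begin{itemize}
\item no visit at all;
\item a visit with a label $j\ne1$;
\item a visit with label $1$, followed by an exit from $O$ within the slow time $RT+1$.
\end{itemize}
These are controlled by Lemma~\ref{lem:trans}(a), by the bound on $\nu_j$, and by (S), respectively. The stretches in a block have comparable lengths, so the expected fraction of indices $k'\in[k,2k)$ with $z_{k'}\notin O$ is at most a negative power of $k$. This is summable over dyadic blocks, so the fraction tends to zero almost surely. Letting $O$ shrink to $K_1$ proves the first claim. The second follows because the weights $N_j$ vary by a bounded factor within each block.

\textit{Proof of (ii).} Choose $j$ with $W(1)-W(1,j)=H$. Let $\mathcal A$ be the set of labels that belong to the tree of $j$ in \textit{every} forest of least cost with roots $\{1,j\}$. Then $j\in\mathcal A$ and $1\notin\mathcal A$. By the forest formula there is a $\gamma_0>0$, independent of $\varepsilon$, such that
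\[
\psi\le k^{-\gamma_0+O(\varepsilon)}\ \text{ on }\mathcal A,\qquad \psi\ge k^{-O(\varepsilon)}\ \text{ outside }\mathcal A .
\]

Start the run in $K_j$, so that $k_0$ is a visit with label $j$. Repeat the derivation of Equation~\ref{eq:bal}, counting only the visits that precede the first visit of the run with a label outside $\mathcal A$. Now $\nu_1=0$ and $i_{\rm in}\in\mathcal A$. The probability that some counted visit of the block is followed by a label outside $\mathcal A$ is therefore at most
\[
k^{O(\varepsilon)}E[\psi(i_{\rm out})]\le k^{O(\varepsilon)}\big(k^{-\gamma_0}+n_kk^{-cH}\big).
\]
As $cH>1-2\alpha$, for small $\varepsilon$ this is at most a negative power of $k$. Summing over $k=k_0,2k_0,4k_0,\dots$ shows that, with probability tending to one, no visit ever has label $1$.

Finally, apply (S) with $O=G_1$. If the process ever comes within $\rho'$ of $K_1$, the next checkpoint has label $1$ with conditional probability at least $\frac12$. The probability that it comes so close thus also tends to zero. Lemma~\ref{lem:conf}(b) transfers this to the iterates, with the $\rho'/2$-neighborhood of $K_1$.
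\end{proof}

\subsection{The ground state for gradient drifts}\label{sec:depth}

The following evaluation is standard in annealing, and we include it for completeness. For a function $U$ on $M$, let $U^\sharp(z,z')$ be the infimum of $\max U$ over the paths in $M$ from $z$ to $z'$.

\begin{lemma}\label{lem:depth}
Let $v=-\frac12D'\nabla_MU$, where $D'$ is smooth and positive definite on the tangent spaces, and $U$ is smooth with finitely many critical points and a unique global minimizer $x^*$. Assumption~\ref{ass:K} holds with $K_1=\{x^*\}$ in each of the following cases.

(a) If $D'=D$; then $H=\max[U^\sharp(z,x^*)-U(z)]$, over the critical points $z$.

(b) If $x^*$ is the only local minimizer of $U$; then $H=0$.
\end{lemma}
\begin{proof}
Suppose first that $D'=D$. For a path from $z$ to $z'$,
\[
I(\varphi)=\frac12\int\big(\|\dot\varphi\|_{D^{-1}}^2+\|v\|_{D^{-1}}^2\big)+\frac12\big(U(z')-U(z)\big).
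\]
A loop has action at least $\int\|\dot\varphi\|_{D^{-1}}\|v\|_{D^{-1}}$. As $v$ has finitely many zeros, this is bounded below for the loops through two given distinct points. So the $K_i$ are the critical points, whose values we denote by $U_i$. Reversing paths shows that $U(z)+V(z,z')$ is symmetric, and reversing their initial segments shows that it is at least $U^\sharp(z,z')$.

Give the undirected edge $\{i,i'\}$ the length $U_i+V_{ii'}$. The cost of a forest is its total length minus $\sum_{i\notin\mathcal R}U_i$. Hence $W(i)-U_i$ does not depend on $i$, and $K_1=\{x^*\}$. Moreover, $W(1)-W(1,j)+U_j$ is the length of a shortest spanning tree minus that of a shortest two-tree forest separating $1$ from $j$.

This difference is at least $U^\sharp(K_j,x^*)$, as one sees by deleting the longest edge on the tree path from $j$ to $1$. For the converse, color each point of $M$ according to the tree of the forest that contains the limit of its orbit. Any path from $K_j$ to $x^*$ contains arbitrarily close points $z,z'$ of different colors. If their orbits tend to $K_i$ and $K_{i'}$, then $U_i+V(K_i,z)=U(z)$ by symmetry, and so $U_i+V_{ii'}\le U(z)+V(z,z')$. The two trees can thus be joined by an edge of length at most $U^\sharp(K_j,x^*)$. This proves (a).

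For (b), the actions defined by $D$ and $D'$ are within constant factors, so they have the same classes and the same forests of cost zero. Every critical point other than $x^*$ has points of lower $U$ arbitrarily nearby, and hence has an edge of cost zero to a lower critical point. Thus $W(1)=0$, and $W(j)>0$ for $j\ne1$ by (a) applied to $D'$. Since $W(1,j)\ge0$, we get $H=0$.
\end{proof}

\section{Conclusion}

On strongly convex MCLS problems, the term $\Sigma_B^2$ affects only an error constant. On underdetermined problems it is what lets the iterates explore the solution set, and the rate at which it is removed decides which solution is returned. Constant precision samples a distribution, polynomial precision quenches it, and logarithmic precision anneals it, with the sharp threshold $cH=1-2\alpha$. The hybrid method obeys the same law with a different drift, and can select the noisiest solution where IP selects the least noisy one. The effect of Gauss-Newton preconditioning on this selection is a natural next question.

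\appendix

\section{Computation of the drifts}\label{app:drift}

The first identity below is also contained in~\cite{lwa}. Let $z\in M$. Expanding $\partial\Phi\,\nabla f=0$ at $z+tu$ to second order in $t$, and summing over the eigenvectors $u$ of a symmetric matrix $X$, gives
\begin{equation}\label{eq:lyap}
\partial^2\Phi[SX+XS]=-\Pi\,\partial^2(\nabla f)[X].
\end{equation}
For tangent $u$, differentiating $\Phi(\varphi)=\varphi$ twice along a geodesic shows that $\partial^2\Phi[uu^T]$ is the second fundamental form of $M$. These two facts determine $\partial^2\Phi$ on $M$, which is therefore smooth there. On $M$, $\Sigma_A^2=J^T\Var[\eQ]J$ is of the form $SX+XS$, so $\vip$ is tangent. If $\Var[\eQ]=\sigma_Q^2I$, the choice $X=\frac12\sigma_Q^2I$ gives Equation~\ref{eq:vip}, since $\tr S=\|J\|_F^2$.

For isotropic noise, $\Sigma_B^2=\sigma_Q^2\sigma_J^2I$. Equation~\ref{eq:lyap}, with $X$ equal to half the pseudoinverse of $S$, gives $\partial^2\Phi[I-\Pi]=-\frac12\nabla_M\log\pdet S$. Also, $\partial^2(\phi\circ\Phi)[\Pi]$ is the Laplace--Beltrami operator $\Delta_M\phi$. Hence
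\[
\mathcal L_N\phi=\frac{\sigma_Q^2\sigma_J^2}{2(N-1)}\Big(\Delta_M\phi-\big\langle\nabla_M\big((N-1)U+\tfrac12\log\pdet S\big),\nabla_M\phi\big\rangle\Big),
\]
whose invariant law is given by Equation~\ref{eq:gibbs}.

For a fixed vector $\xi$ we have $\nabla\|J^T\xi\|^2=2(\partial J[J^T\xi])^T\xi$. With isotropic noise, the projected expectation in Equation~\ref{eq:vh} is thus $\frac12\sigma_Q^2\nabla_M\|J\|_F^2$, and $\vh=\frac14\vip$. For a pathwise sampler $\eJ=\partial_x\eQ$, so the bracket in Equation~\ref{eq:vh} is $\frac12\nabla\|J^T\eQ\|^2$. Since $E\|J^T\eQ\|^2=\tr\Sigma_A^2$ on $M$, Equation~\ref{eq:path} follows. When $m=1$, $\tr\Sigma_A^2=\sigma_Q^2\|J\|^2$, which gives Equation~\ref{eq:m1}.

\section{The problems used in the examples}\label{app:ex}

\begin{itemize}
\item \textbf{The sphere} (Section~\ref{sec:hyb-ex}). Write $\ell(z)=\langle u,z\rangle$. On $M$ we have $\|J\|^2=4e^{2\ell}$ and $\sigma_Q^2=e^{2\ell}$, so Equation~\ref{eq:m1} gives
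\[
\vip=-2e^{4\ell}\nabla_M\ell,\qquad \vh=e^{4\ell}\nabla_M\ell .
\]
When $m=1$, $\Sigma_B^2=\sigma_Q^2E[\eJ^T\eJ]+\beta\beta^T$ with $\beta=E[\eJ^T\eQ]$. For a unit tangent vector $t$, the variable $\eJ t=e^\ell\langle Y,t+\langle u,t\rangle z\rangle$ has variance at least $e^{2\ell}$, so Assumption~\ref{ass:D} holds. Lemma~\ref{lem:depth}(b) applies with $U=\ell$ for IP and $U=-\ell$ for the hybrid, and Theorem~\ref{thm:main}(i) gives the last two rows of the table. By Theorem~\ref{thm:sgd}, averaged SGD converges to the mean of a positive density on the sphere. This lies in the open unit ball, where $Q<0$.

\item \textbf{Problem \#2 of~\cite{ps} with $m=1$.} Here $\hat Q=\sum_iA_iB_i\sinh x_i-1$, where $x_i$ denotes a coordinate, the $A_i$ are positive and the $B_i$ are i.i.d.\ with mean $\frac12$. Since $\cosh^2=1+\sinh^2$, we have $\|J\|^2=\beta_0+\beta_1\sigma_Q^2$ for constants $\beta_0,\beta_1>0$. By Equation~\ref{eq:m1},
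\[
\vip=-\tfrac14\beta_1\sigma_Q^2\,\nabla_M\sigma_Q^2,\qquad
\vh=\tfrac1{16}(3\beta_0+2\beta_1\sigma_Q^2)\,\nabla_M\sigma_Q^2 .
\]
This solution set is not compact, so here we compare only the two vector fields.
\end{itemize}

\end{document}
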